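\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\dist}{dist}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\LL{\mathcal{L}}
\def\one{{\bf 1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The three scales of risk in zero-sum stochastic games\\ with the risk-sensitive average criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We determine how the value of a finite zero-sum stochastic game depends jointly on the horizon $n$ and the risk-sensitive parameter $\theta$. No irreducibility is assumed, and the loss may be any continuous function of a vector of average costs. Uniformly in $\theta\in[0,\infty]$, the value equals $\Phi_1(n\theta)+\Phi_2(n\theta/\ln n)+\Phi_3(\theta)+o(1)$ for three continuous functions, and each of the three is needed. In particular, every finite stochastic game has an asymptotic value for every continuous utility of the average cost. We deduce a large deviation theorem for games: at all but countably many levels, the minimax probability of exceeding the level tends to a positive limit, is $n^{-\alpha+o(1)}$, is $e^{-nI+o(n)}$, or is eventually zero. For scalar costs, the level at which exponential decay begins is the limit of the risk-sensitive value as $\theta\downarrow0$. We give a formula for this level and approximate it in polynomial time.

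\section{Introduction}

In the stochastic games of Shapley \cite{S53}, a random cost is ranked by its expectation. The risk-sensitive criterion, which goes back to Howard and Matheson \cite{HM72}, ranks the total cost $S_n$ of $n$ stages by $(n\theta)^{-1}\ln\EE[e^{\theta S_n}]$. Two reasons are usually given for this choice. For small $\theta$ it should be a perturbation of the expected average cost, and through Chernoff's bound it should control the probability of a large cost. This paper examines both claims for arbitrary finite zero-sum games.

Most existing works fix $\theta$ and impose a recurrence condition. In this setting the value and saddle points were obtained by Basu and Ghosh \cite{BG14}, B\"auerle and Rieder \cite{BR17}, and Ghosh et al.\ \cite{GGPP23}. For finite irreducible games, Chen, Guo, Guo and Zhang \cite{CGGZ} approximated the value by the $n$-stage values, and computed $\varepsilon$-saddle points for $\theta$ below a bound that tends to zero with their irreducibility coefficient. Without irreducibility, the $n$-stage values converge for $\theta=0$ by Bewley and Kohlberg \cite{BK76}, and for each fixed $\theta>0$ by the theorem of Bolte, Gaubert and Vigeral \cite{BGV15} on definable operators. Nonlinear functions of a vector of average costs appear in Blackwell's approachability problem \cite{B56}. Vieille \cite{V92} solved its weak form for games with one state, and Flesch, Laraki and Perchet \cite{FLP18} studied a version for convex targets in quitting games. The duality between risk-sensitive values and tail probabilities has been developed in control and finance; see Pham \cite{P03} and Hata, Nagai and Sheu \cite{HNS10}.

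The two hypotheses of \cite{CGGZ} suggest a question that these works leave open. What do the $n$-stage values measure when $\theta$ is small and the irreducibility coefficient is zero? The limits $n\to\infty$ and $\theta\to0$ then need not commute, and there is no evident restriction on what lies between them. We show that the value can change only at the three scales
\[
\theta\asymp \frac1n,\qquad \theta\asymp\frac{\ln n}{n},\qquad \theta\asymp 1 .
\]

First, we prove an asymptotic formula for the value that is uniform in $\theta$ and has one term for each scale (see Theorem \ref{main}). It holds for every continuous function of a vector of average costs. Its case $\theta=0$ already extends both the Bewley--Kohlberg theorem and Vieille's dichotomy (see Corollaries \ref{utility} and \ref{approach}). Second, we classify the minimax tail probabilities. Three thresholds separate the ranges of no decay, polynomial decay, exponential decay and impossibility, and the limits and exponents exist (see Theorem \ref{tail}). Thus rates such as $1/\ln n$ or $e^{-\sqrt n}$ cannot occur away from the thresholds. Under irreducibility the polynomial range is empty, and the exponent is a Legendre transform of the value computed in \cite{CGGZ} (see Theorem \ref{irr}). Third, we express the vanishing-risk limit through risk-neutral values of subgames and compute it (see Theorem \ref{vanish} and Algorithm \ref{algo}). Finally, we show by examples that all three scales occur. We know of no earlier version of Theorem \ref{main} or Theorem \ref{tail} for general finite games.

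The proofs use several known ideas. The semialgebraic treatment of a discounted equation is due to \cite{BK76}, and the polyhedral structure of logarithmic images of semialgebraic sets is studied by Alessandrini \cite{A13}. Proving convergence by a comparison principle follows Barles and Souganidis \cite{BS91} and Evans \cite{E89}; see Feng and Kurtz \cite{FK06} for large deviations and Cardaliaguet, Laraki and Sorin \cite{CLS12} for repeated games. In a reducible game the limit depends on the state, and no single effective Hamiltonian is available. Proposition \ref{transfer} therefore compares two possible limits directly.

Section 2 describes the model. Sections 3, 4 and 5 treat the value, the tail probabilities and the vanishing-risk limit, and Section 6 contains the examples.

\section{The game model}

We consider the game
\[
\{E,A,B,(A(i),B(i),i\in E),P(j|i,a,b),c(i,a,b)\}.
\]
The state space $E$ and the action spaces $A,B$ are finite. At state $i$, players 1 and 2 simultaneously choose actions in the nonempty sets $A(i)\subset A$ and $B(i)\subset B$, and the next state has law $P(\cdot|i,a,b)$. The cost $c$ maps $\mathbb K:=\{(i,a,b): i\in E, a\in A(i),b\in B(i)\}$ into $\RR^d$. After rescaling we assume $|c|\le1$, where $|\cdot|$ is the Euclidean norm. Maximum norms are written $\|\cdot\|$, and $P_{\min}$ is the least positive transition probability.

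The players observe past states and actions and use randomized history-dependent policies $\pi$ and $\sigma$. We write $\PP_i^{\pi,\sigma}$ and $\EE_i^{\pi,\sigma}$ for the law and expectation of the process $(X_k,A_k,B_k)_{k\ge0}$ with $X_0=i$. For a function $f:\RR^d\to\RR$, put
\[
\bar c_n:=\frac1n\sum_{k=0}^{n-1}c(X_k,A_k,B_k),\qquad
\Val_i[f(\bar c_n)]:=\inf_\pi\sup_\sigma\EE_i^{\pi,\sigma}[f(\bar c_n)].
\]
By backward induction, the infimum and supremum are attained and can be interchanged. The value of a matrix game in which the row player $a\in A(i)$ minimizes is denoted by $\val_{a,b}$.

\begin{defn}
Let $g:\RR^d\to\RR$ be continuous, $0<\theta<\infty$ and $x\in\RR$. The $n$-stage risk-sensitive value and the minimax tail probability are
\[
V_n(i,\theta,g):=\frac1{n\theta}\ln\Val_i\big[e^{n\theta g(\bar c_n)}\big],\qquad
Q_n(i,x,g):=\inf_\pi\sup_\sigma\PP_i^{\pi,\sigma}\big(g(\bar c_n)\ge x\big).
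\]
We also set $V_n(i,0,g):=\Val_i[g(\bar c_n)]$.
\end{defn}

For $r:\mathbb K\to\RR$ and $h\in(0,\infty)^E$, define
\[
\LL_\theta^r h(i):=\val_{a,b}\Big[e^{\theta r(i,a,b)}\sum_{j\in E}P(j|i,a,b)h(j)\Big].
\]
We call $d=1$, $g(z)=z$ the \emph{linear case}. There $V_n(i,\theta,g)=(n\theta)^{-1}\ln(\LL^c_\theta)^n\one(i)$, which is the quantity computed by \cite[Algorithm 1]{CGGZ}.

For general $g$, define operators on functions $u:E\times\RR^d\to\RR$ by
\begin{align*}
T_{n,\theta}u(i,z)&:=\frac1{n\theta}\ln\val_{a,b}\Big[\sum_{j\in E}P(j|i,a,b)\,e^{n\theta u(j,\,z+c(i,a,b)/n)}\Big],\\
T_{n,\infty}u(i,z)&:=\min_{a}\max_{b}\max_{j:P(j|i,a,b)>0}u\big(j,z+c(i,a,b)/n\big).
\end{align*}
They are monotone, and they commute with the addition of constants and with translations of $z$. Hence they do not increase uniform distances or Lipschitz constants in $z$. Regarding $g$ as independent of the state, backward induction gives
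\begin{equation}\label{DP}
V_n(i,\theta,g)=T_{n,\theta}^n\,g(i,0).
\end{equation}
We take (\ref{DP}) as the definition when $\theta=\infty$. Only the values of $g$ on the unit ball matter, and $\|g\|$ denotes the maximum of $|g|$ on that ball.

\begin{lem}\label{basic}
The following statements hold.
\begin{itemize}
\item[\rm(a)] $V_n(i,\theta,g)$ is nondecreasing in $\theta\in[0,\infty]$, and $|V_n(i,\theta,g)-V_n(i,\theta,g')|\le\|g-g'\|$.
\item[\rm(b)] For $0<\theta<\infty$,
\[
V_n(i,\infty,g)-\theta^{-1}\ln(|A|/P_{\min})\le V_n(i,\theta,g)\le V_n(i,0,g)+n\theta\|g\|^2/2 .
\]
\item[\rm(c)] If $x>V_n(i,\infty,g)$, then $Q_n(i,x,g)=0$.
\end{itemize}
\end{lem}

\begin{proof}
Restricting player 1 to pure actions gives $T_{n,\theta}\le T_{n,\infty}$. Every mixed action puts mass at least $1/|A|$ on some action, so $T_{n,\theta}\ge T_{n,\infty}-(n\theta)^{-1}\ln(|A|/P_{\min})$. Iterating gives the comparisons with $\theta=\infty$. The rest of (a) and (b) follows from the definitions, Jensen's inequality and Hoeffding's lemma. For (c), player 1 uses the minimizing actions in (\ref{DP}).
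\end{proof}

\section{On the asymptotics of the value}

In this section we prove the main theorem. We first describe the ways in which a pair $(n,\theta)$ can go to infinity.

\begin{defn}
A sequence $(n_k,\theta_k)$ with $n_k\to\infty$ has \emph{type} $\omega\in[0,\infty]^3$ if
\[
\big(n_k\theta_k,\ n_k\theta_k/\ln n_k,\ \theta_k\big)\to\omega .
\]
The possible types form the arc
\[
\Omega:=\{(\beta,0,0):\beta\in[0,\infty]\}\cup\{(\infty,\kappa,0):\kappa\in[0,\infty]\}\cup\{(\infty,\infty,\theta):\theta\in[0,\infty]\}.
\]
A type other than $(0,0,0)$ and $(\infty,\infty,\infty)$ is called \emph{interior}.
\end{defn}

Every sequence with $n_k\to\infty$ has a subsequence with a type. The points of $\Omega$ are realized, in order, by $\theta_n=\beta/n$, $\sqrt{\ln n}/n$, $\kappa(\ln n)/n$, $1/\sqrt n$ and $\theta$.

We next introduce a discounted equation on $\RR^E$. Exponentials and logarithms of vectors are taken coordinatewise. For $0<\theta<\infty$ and $r:\mathbb K\to\RR$, put
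\[
F(y):=\frac1{n\theta}\ln\LL^r_\theta e^{n\theta y},\qquad
G_\theta(h):=\frac1\theta\big(\ln\LL^r_\theta h-\ln h\big),
\]
so that $n(F(y)-y)=G_\theta(e^{n\theta y})$. Given $s>0$ and $w\in\RR^E$, let $\lambda:=1/(1+sn)$ and consider the two equivalent equations
\begin{equation}\label{res}
y=\lambda w+(1-\lambda)F(y),\qquad y-sG_\theta(e^{n\theta y})=w .
\end{equation}
The map $F$ is monotone and commutes with constants, so it is nonexpansive. Hence (\ref{res}) has a unique solution, denoted by $R_{n,\theta}(s,r,w)$, and the contraction estimate reads
\begin{equation}\label{stab}
\|y-R_{n,\theta}(s,r,w)\|\le\|y-sG_\theta(e^{n\theta y})-w\|\qquad\forall y\in\RR^E .
\end{equation}
Taking $y=0$ gives $\|R_{n,\theta}(s,r,w)\|\le\|w\|+s\|r\|$. Moreover, $R_{n,\theta}$ is nondecreasing in $r$, and for constants $\delta$ and $\Delta$,
\begin{equation}\label{shift}
R_{n,\theta}(s,r+\delta,w+\Delta)=R_{n,\theta}(s,r,w)+s\delta+\Delta .
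\end{equation}

We use three facts from real geometry.
\begin{itemize}
\item[(F1)] If $X$ lies in the closure of a semialgebraic set $Z$, there is a continuous curve on $[0,1]$ that starts at $X$ and maps $(0,1]$ into $Z$ \cite[Theorem 2.5.5]{BCR98}.
\item[(F2)] A compact semialgebraic set is the image of a compact real analytic manifold under an analytic map \cite[Theorem 0.1]{BM88}.
\item[(F3)] Let an analytic function on a real analytic manifold $N$ vanish identically on no component. There is a proper surjective analytic map from an analytic manifold onto $N$ whose composition with this function is, in suitable coordinates centered at any point, a monomial times a nonvanishing function \cite[Corollary 4.9]{BM88}.
\end{itemize}
The next lemma is the reason that no fourth scale exists.

\begin{lem}\label{semi}
Let $Z\subset(0,1]\times(0,\infty)^E$ be semialgebraic and closed in $(0,\infty)^{1+|E|}$. Let $\eta_k,\beta_k,\eta_k',\beta_k'$ be positive numbers with $\eta_k,\eta'_k\to0$, and suppose that one of the following holds:
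\begin{itemize}
\item[\rm(i)] $\beta_k$ and $\beta'_k$ have the same limit $\beta\in(0,\infty)$;
\item[\rm(ii)] $\beta_k,\beta_k'\to\infty$, and $\ln(1/\eta_k)/\beta_k$ and $\ln(1/\eta'_k)/\beta'_k$ have the same limit $\gamma\in[0,\infty]$.
\end{itemize}
If $(\eta_k,h_k)\in Z$ for large $k$ and $(\ln h_k)/\beta_k\to y\in\RR^E$, then there are $h_k'$ such that $(\eta'_k,h'_k)\in Z$ for large $k$ and $(\ln h'_k)/\beta'_k\to y$.
\end{lem}

\begin{proof}
In case (i), apply (F1) at the point $(0,e^{\beta y})$. The first coordinate of the curve is positive on $(0,1]$ and tends to zero at $0$. It therefore takes the value $\eta'_k$ for all large $k$, at parameters that tend to zero. This gives $h'_k$. We treat case (ii) in three steps.

{\bf Step 1:} Let $Z_{\ln}:=\{(\ln(1/\eta),\ln h):(\eta,h)\in Z\}$. We claim that there are finitely many continuous maps $f:[0,\infty)^m\to Z_{\ln}$, each at bounded distance from a linear map with integer coefficients, whose images together are dense in $Z_{\ln}$.

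Apply $X\mapsto X/(1+X)$ to every coordinate of $Z$, and let $Y$ be the closure of the image. By (F2), $Y=\phi(N)$ with $N$ a compact analytic manifold and $\phi$ analytic. Discard the components on which $\prod_l\phi_l(1-\phi_l)$ vanishes identically, since they give no point of $Z$. Apply (F3) to this product. A factor of a monomial in the ring of convergent power series is a monomial times a unit. Thus we may assume that $N$ is covered by finitely many coordinate cubes $[-1,1]^m$, on each of which every $\phi_l$ and every $1-\phi_l$ is a monomial times a nonvanishing continuous function.

The points of a cube with no zero coordinate are dense in it. At such a point $0<\phi_l<1$ for all $l$, so $(\phi_l/(1-\phi_l))_l$ belongs to $Z$, because $Z$ is closed in the open orthant. Write these points as $(\pm e^{-t_1},\dots,\pm e^{-t_m})$ with $t\in[0,\infty)^m$. For each choice of signs, $\ln\phi_l-\ln(1-\phi_l)$ is an integer linear form in $t$ plus a bounded continuous function. This proves the claim.

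{\bf Step 2:} Pass to a subsequence of the unprimed sequence that stays within distance one of the image of a single map $f=(f_0,f_1)$. Write
\[
|f_0(t)-\nu\cdot t|\le K,\qquad\|f_1(t)-Mt\|\le K,
\]
with an integer vector $\nu$ and an integer matrix $M$. Since $\eta_k\to0$, some $\nu_l$ is at least one. Let $\Gamma:=\{(\nu\cdot t,Mt):t\ge0\}$. This cone and its projection on $\RR^E$ are finitely generated, hence closed. Dividing by $\beta_k\to\infty$, we obtain points $(\gamma_k,y_k)\in\Gamma$ with $\gamma_k\to\gamma$ and $y_k\to y$.

Put $\gamma'_k:=(\ln(1/\eta'_k)-K)/\beta'_k$. It is positive for large $k$ and tends to $\gamma$. We find $y'_k\to y$ with $(\gamma'_k,y'_k)\in\Gamma$ for large $k$.
\begin{itemize}
\item If $0<\gamma<\infty$, then $(\gamma,y)\in\Gamma$. Take $y'_k=(\gamma'_k/\gamma)y$.
\item If $\gamma=0$, then $(0,y)\in\Gamma$. Choose any $(1,y^*)\in\Gamma$ and take $y'_k=y+\gamma_k'y^*$.
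\item If $\gamma=\infty$, then $(1,0)=\lim_k(1,y_k/\gamma_k)$ lies in $\Gamma$. Since the projection is closed, $(\gamma^*,y)\in\Gamma$ for some $\gamma^*$. Take $y'_k=y$ once $\gamma'_k\ge\gamma^*$.
\end{itemize}

{\bf Step 3:} By Step 2 there is $t_k\ge0$ with $\nu\cdot t_k=\ln(1/\eta'_k)-K$ and $Mt_k=\beta'_ky'_k$. With $e_l$ the $l$th unit vector,
\[
f_0(t_k)\le\ln(1/\eta'_k)\le f_0(t_k+2Ke_l).
\]
Hence $f_0(t_k')=\ln(1/\eta'_k)$ at some point $t'_k$ of the segment between these two arguments. Put $h'_k:=e^{f_1(t'_k)}$. Then $(\eta'_k,h'_k)\in Z$ and $\ln h'_k=\beta'_ky'_k+O(1)$, as required.
\end{proof}

\begin{prop}\label{resolvent}
Let $\omega$ be an interior type, and fix $s,r,w$. Then $R_{n_k,\theta_k}(s,r,w)$ converges along every sequence of type $\omega$, to a limit $R^\omega(s,r,w)$ that does not depend on the sequence.
\end{prop}

\begin{proof}
Let $(n_k,\theta_k)$ and $(n_k',\theta_k')$ have type $\omega=(\beta,\kappa,\theta_*)$, and put $\beta_k:=n_k\theta_k$, $\beta'_k:=n'_k\theta'_k$. The vectors $y_k:=R_{n_k,\theta_k}(s,r,w)$ are bounded, so we may pass to a subsequence with $y_k\to y$. It suffices to prove that $R_{n_k',\theta'_k}(s,r,w)\to y$. Put $h_k:=e^{\beta_ky_k}$ and $\zeta:=(y-w)/s$. By (\ref{res}), $G_{\theta_k}(h_k)\to\zeta$. Fix $\varepsilon>0$.

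{\it Case 1: $\theta_*=0$.} Choose $\bar\theta\in(0,1]$ with $\bar\theta(\|r\|+\|\zeta\|+\varepsilon)\le1/2$. Define $\widetilde\LL_\theta$ as $\LL^r_\theta$, with $1+\theta r$ in place of $e^{\theta r}$. The value of a matrix game is monotone and positively homogeneous, so $\LL^r_\theta h=e^{O(\theta^2)}\widetilde\LL_\theta h$ uniformly in $h$. Let
\[
Z:=\Big\{(\theta,h):0<\theta\le\bar\theta,\ \Big|\frac{\widetilde\LL_\theta h(i)}{h(i)}-1-\theta\zeta(i)\Big|\le\varepsilon\theta\ \ \forall i\in E\Big\}.
\]
Then $(\theta_k,h_k)\in Z$ for large $k$, and $\|G_\theta(h)-\zeta\|\le\varepsilon+O(\theta)$ on $Z$. Take $\eta_k:=\theta_k$ and $\eta'_k:=\theta'_k$. If $\beta<\infty$, condition (i) of Lemma \ref{semi} holds. If $\beta=\infty$, then
\[
\frac{\ln(1/\theta_k)}{\beta_k}=\frac{\ln n_k}{\beta_k}-\frac{\ln\beta_k}{\beta_k}\to\frac1\kappa\in[0,\infty],
\]
and likewise for the primed sequence, so condition (ii) holds.

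{\it Case 2: $\theta_*>0$.} Let $Z:=(0,1]\times\{h:\|G_{\theta_*}(h)-\zeta\|\le\varepsilon\}$, and take $\eta_k:=1/n_k$ and $\eta'_k:=1/n'_k$. Condition (ii) holds with $\gamma=0$. For all $h$ we have $\|\theta G_\theta(h)-\theta_*G_{\theta_*}(h)\|\le|\theta-\theta_*|\,\|r\|$. In particular, $(\eta_k,h_k)\in Z$ for large $k$.

The value of a matrix game is a continuous semialgebraic function of its entries. So in both cases $Z$ is semialgebraic and closed in the open orthant. Lemma \ref{semi} and the estimates above give $h'_k$ with
\[
y'_k:=(\ln h'_k)/\beta'_k\to y,\qquad\limsup_k\|G_{\theta'_k}(h'_k)-\zeta\|\le\varepsilon .
\]
Since $y-s\zeta=w$, inequality (\ref{stab}) at $y'_k$ yields $\limsup_k\|R_{n_k',\theta_k'}(s,r,w)-y\|\le s\varepsilon$. Now let $\varepsilon\to0$.
\end{proof}

We now pass from the discounted equation with scalar costs to the $n$-stage game with an arbitrary $g$.

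\begin{prop}\label{transfer}
Let $\omega$ be an interior type, $i\in E$ and $g$ continuous. Then $V_{n_k}(i,\theta_k,g)$ converges along every sequence of type $\omega$, to a limit that does not depend on the sequence.
\end{prop}

\begin{proof}
By Lemma \ref{basic}(a) and uniform approximation, we may assume that $g$ is $L$-Lipschitz on $\RR^d$.

{\bf Step 1:} Limit functions. Write $n=n_k$ and $T=T_{n_k,\theta_k}$. For integers $m\ge0$ and $m\le nt\le m+1$, define
\[
u^k_j(t,z):=T^m\big[(m+1-nt)g+(nt-m)Tg\big](j,z).
\]
Then $u^k_j(0,\cdot)=g$, $u^k_i(1,0)=V_{n}(i,\theta_k,g)$ and
\begin{equation}\label{step}
u^k(t+1/n,\cdot)=Tu^k(t,\cdot)\qquad\forall t\ge0 .
\end{equation}
The functions $u^k_j$ are $L$-Lipschitz in $z$. They are also $L$-Lipschitz in $t$, because $|Tg-g|\le L/n$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly on $[0,\infty)\times\RR^d$. Call any function obtained in this way from a sequence of type $\omega$ an \emph{$\omega$-limit}. We must show that all $\omega$-limits agree at $(1,0)$.

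{\bf Step 2:} A local inequality. Let $u$ be an $\omega$-limit, let $\bar\xi=(\bar t,\bar z)$ with $\bar t>0$, and put $\ell(t,z):=q(t-\bar t)+p\cdot(z-\bar z)$. Suppose that for some $w\in\RR^E$ and $K>0$,
\begin{equation}\label{touch}
u_j(\xi)\le w_j+\ell(\xi)+K|\xi-\bar\xi|^2\quad\text{for all $j\in E$ and all $\xi$ near $\bar\xi$}.
\end{equation}
We claim that
\begin{equation}\label{local}
u(\bar\xi)\le R^\omega(s,\,p\cdot c-q,\,w)+O(s^2)\qquad\text{as }s\downarrow0 .
\end{equation}

Let $N_\tau:=\{(t,z):|t-\bar t|\le\tau,\ |z-\bar z|\le\tau\}$, and fix $\tau\in(0,\bar t)$ such that (\ref{touch}) holds on $N_\tau$. Let $\varepsilon_k\to0$ be the uniform distance between $u^k$ and $u$ on $N_\tau$. Fix $s\le1$. Put $r:=p\cdot c-q$ and $y:=R_{n,\theta_k}(s,r,w)$, and define
\[
d_m:=\max_{j\in E}\ \max_{\xi\in N_{m/n}}\big(u^k_j(\xi)-\ell(\xi)-y_j\big),\qquad 0\le m\le\lfloor n\tau\rfloor .
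\]
Let $m<\lfloor n\tau\rfloor$ and $\xi\in N_{m/n}$. Each point $\xi+(-1,c(j,a,b))/n$ lies in $N_{(m+1)/n}$, and $\ell$ takes the value $\ell(\xi)+r(j,a,b)/n$ there. Hence (\ref{step}) and (\ref{touch}) give, respectively,
\begin{align*}
u^k_j(\xi)-\ell(\xi)&\le F(y)_j+d_{m+1},\\
u^k_j(\xi)-\ell(\xi)&\le w_j+2Km^2/n^2+\varepsilon_k .
\end{align*}
Combine these with weights $1-\lambda$ and $\lambda$. By (\ref{res}),
\[
d_m\le\lambda(2Km^2/n^2+\varepsilon_k)+(1-\lambda)d_{m+1}.
\]
The numbers $|d_m|$ are bounded by a constant $K'$ independent of $k$, $m$ and $s$. Since $\sum_m\lambda(1-\lambda)^mm^2\le2/\lambda^2$, iteration yields
\[
d_0\le4K(s+1/n)^2+\varepsilon_k+K'(1-\lambda)^{\lfloor n\tau\rfloor}.
\]
As $k\to\infty$, the right side tends to $4Ks^2+K'e^{-\tau/s}$, and $y\to R^\omega(s,r,w)$ by Proposition \ref{resolvent}. This proves (\ref{local}). The same proof with minima shows that if $u_j\ge w_j+\ell-K|\cdot-\bar\xi|^2$ near $\bar\xi$ for all $j$, then $u(\bar\xi)\ge R^\omega(s,p\cdot c-q,w)-O(s^2)$.

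{\bf Step 3:} Comparison. Let $u$ and $v$ be $\omega$-limits, and suppose that $u_i(1,0)>v_i(1,0)$. Put $\chi(t,z):=2t+t^2+\sqrt{1+|z|^2}$. Since $|c|\le1$,
\begin{equation}\label{chi}
\nabla_z\chi\cdot c-\partial_t\chi\le-1 .
\end{equation}
Choose $\delta>0$ such that $m_0:=u_i(1,0)-v_i(1,0)-\delta\chi(1,0)>0$, and then $\varepsilon>0$ such that $8L^2\varepsilon<m_0$. Consider
\[
\Psi(j,\xi,\xi'):=u_j(\xi)-v_j(\xi')-\frac{|\xi-\xi'|^2}{2\varepsilon}-\delta\chi(\xi).
\]
For $\xi=(t,z)$ we have $u_j(\xi)-v_j(\xi')\le2Lt+2L|\xi-\xi'|$. So $\Psi$ attains its maximum, which is at least $m_0$, at some point $(j_*,\bar\xi,\bar\xi')$. Comparing with $(j_*,\bar\xi,\bar\xi)$ gives $|\bar\xi-\bar\xi'|\le4L\varepsilon$. The functions $u$ and $v$ agree at time zero. If $\bar\xi$ or $\bar\xi'$ had time coordinate zero, the maximum would therefore be at most $8L^2\varepsilon<m_0$. Thus both time coordinates are positive.

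We now choose one vector that serves in Step 2 for both functions. Put
\[
\Delta:=u_{j_*}(\bar\xi)-v_{j_*}(\bar\xi')=\max_j\big(u_j(\bar\xi)-v_j(\bar\xi')\big),\qquad
w:=\tfrac12\big(u(\bar\xi)+v(\bar\xi')+\Delta\big).
\]
For each $j$ we have $u_j(\bar\xi)\le w_j\le v_j(\bar\xi')+\Delta$, and either both inequalities are equalities or both are strict. Let $(q,p):=(\bar\xi-\bar\xi')/\varepsilon$ and $(q_1,p_1):=(q,p)+\delta\nabla\chi(\bar\xi)$. For some $K$, all $j$, all $\xi$ near $\bar\xi$ and all $\xi'$ near $\bar\xi'$,
\begin{align*}
u_j(\xi)&\le w_j+(q_1,p_1)\cdot(\xi-\bar\xi)+K|\xi-\bar\xi|^2,\\
v_j(\xi')&\ge w_j-\Delta+(q,p)\cdot(\xi'-\bar\xi')-K|\xi'-\bar\xi'|^2 .
\end{align*}
In the case of equality this holds because $(j,\bar\xi,\bar\xi')$ also maximizes $\Psi$. In the strict case it holds by continuity.

Apply Step 2 to both functions and read the coordinate $j_*$. Using (\ref{shift}), we get
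\[
R^\omega(s,p\cdot c-q,w)_{j_*}-O(s^2)\le w_{j_*}\le R^\omega(s,p_1\cdot c-q_1,w)_{j_*}+O(s^2).
\]
By (\ref{chi}), $p_1\cdot c-q_1\le p\cdot c-q-\delta$. Monotonicity in $r$ and (\ref{shift}) then give $\delta s\le O(s^2)$, which is false for small $s$. Hence $u_i(1,0)\le v_i(1,0)$, and equality follows by symmetry.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
For every finite game, every $i\in E$ and every continuous $g$, there are continuous nondecreasing functions $\Phi_1,\Phi_2,\Phi_3:[0,\infty]\to\RR$ with $\Phi_2(0)=\Phi_3(0)=0$ such that
\begin{equation}\label{three}
\lim_{n\to\infty}\ \sup_{\theta\in[0,\infty]}\Big|V_n(i,\theta,g)-\Phi_1(n\theta)-\Phi_2\Big(\frac{n\theta}{\ln n}\Big)-\Phi_3(\theta)\Big|=0 .
\end{equation}
\end{thm}

\begin{proof}
We first extend Proposition \ref{transfer} to the two ends of $\Omega$. After adding a constant and changing $g$ outside the unit ball, we may assume $g\ge1$. Then
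\[
V_n(i,0,g)=\exp V_n(i,1/n,\ln g),
\]
which converges by Proposition \ref{transfer}. By Lemma \ref{basic}, every sequence of type $(0,0,0)$ gives the same limit. Next, $V_n(i,\theta,g)$ converges for each fixed $\theta\in(0,\infty)$ and is within $\theta^{-1}\ln(|A|/P_{\min})$ of $V_n(i,\infty,g)$. Hence $V_n(i,\infty,g)$ converges, and every sequence of type $(\infty,\infty,\infty)$ gives the same limit.

Thus there is a function $W$ on $\Omega$ such that $V_{n_k}(i,\theta_k,g)\to W(\omega)$ along every sequence of type $\omega$. It is nondecreasing along the arc by Lemma \ref{basic}(a). To see that it is continuous, let $\omega_k\to\omega$ and fix a metric on $[0,\infty]^3$. Choose $n_k\ge k$ and $\theta_k$ whose triple is within $1/k$ of $\omega_k$ and whose value is within $1/k$ of $W(\omega_k)$. This sequence has type $\omega$, so $W(\omega_k)\to W(\omega)$.

Define
\begin{gather*}
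\Phi_1(\beta):=W(\beta,0,0),\qquad\Phi_2(\kappa):=W(\infty,\kappa,0)-W(\infty,0,0),\\
\Phi_3(\theta):=W(\infty,\infty,\theta)-W(\infty,\infty,0).
\end{gather*}
The function $\Phi_1(\beta)+\Phi_2(\kappa)+\Phi_3(\theta)$ is continuous on $[0,\infty]^3$ and equals $W$ on $\Omega$. So the difference in (\ref{three}) tends to zero along every sequence that has a type. Every sequence with $n_k\to\infty$ has such a subsequence, and (\ref{three}) follows.
\end{proof}

\begin{cor}\label{utility}
For every continuous $g$, the minimax expected loss $\Val_i[g(\bar c_n)]$ converges as $n\to\infty$.
\end{cor}

\begin{proof}
Take $\theta=0$ in (\ref{three}).
\end{proof}

\begin{rem}
Negative $\theta$ is covered by exchanging the players and replacing $g$ by $-g$. The proof uses compactness and gives no rate of convergence in (\ref{three}).
\end{rem}

\section{On the tail probabilities}

In this section we fix $i$ and $g$, write $Q_n(x):=Q_n(i,x,g)$, and introduce the thresholds
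\[
x_1:=\Phi_1(\infty),\qquad x_2:=x_1+\Phi_2(\infty),\qquad x_3:=x_2+\Phi_3(\infty).
\]
By Theorem \ref{main}, $x_2=\lim_{\theta\downarrow0}\lim_{n\to\infty}V_n(i,\theta,g)$. We call it the \emph{vanishing-risk limit}. The limit in the opposite order is the risk-neutral value $\Phi_1(0)\le x_1$.

\begin{thm}\label{tail}
For every finite game, the following statements hold. In {\rm(a)--(d)}, $n$ is sufficiently large and $K$ is a positive constant that may depend on $x$.
\begin{itemize}
\item[\rm(a)] If $x<x_1$, then $Q_n(x)\ge1/K$.
\item[\rm(b)] If $x_1<x<x_2$, then $n^{-K}\le Q_n(x)\le n^{-1/K}$.
\item[\rm(c)] If $x_2<x<x_3$, then $e^{-Kn}\le Q_n(x)\le e^{-n/K}$.
\item[\rm(d)] If $x>x_3$, then $Q_n(x)=0$.
\item[\rm(e)] For all $x$ outside a countable set, the following three limits exist in $[0,\infty]$:
\[
\lim_{n\to\infty}Q_n(x),\qquad\alpha(x):=\lim_{n\to\infty}\frac{-\ln Q_n(x)}{\ln n},\qquad I(x):=\lim_{n\to\infty}\frac{-\ln Q_n(x)}{n}.
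\]
\end{itemize}
\end{thm}

\begin{proof}
For $\beta>0$, on the unit ball we have $e^{\beta x}\one_{\{g\ge x\}}\le e^{\beta g}\le e^{\beta x}+e^{\beta\|g\|}\one_{\{g\ge x\}}$. Taking values gives
\begin{equation}\label{chernoff}
e^{\beta x}Q_n(x)\le e^{\beta V_n(i,\beta/n,g)}\le e^{\beta x}+e^{\beta\|g\|}Q_n(x).
\end{equation}
We use three choices of $\beta$: a constant, $\kappa\ln n$, and $\theta n$. By Theorem \ref{main}, $V_n(i,\beta/n,g)$ then tends to $\Phi_1(\beta)$, $x_1+\Phi_2(\kappa)$ and $x_2+\Phi_3(\theta)$, respectively.

For the lower bounds in (a), (b) and (c), take the constant, $\kappa$ or $\theta$ so large that the corresponding limit exceeds $x$. This is possible by continuity at $\infty$. The second inequality in (\ref{chernoff}) gives
\[
Q_n(x)\ge e^{\beta(x-\|g\|)}\big(e^{\beta(V_n(i,\beta/n,g)-x)}-1\big),
\]
and the last factor is eventually bounded below by a positive constant. For the upper bounds in (b) and (c), take $\kappa>0$ or $\theta>0$ so small that the limit is less than $x$. This is possible by continuity at $0$, and the first inequality in (\ref{chernoff}) gives the bounds. Part (d) follows from Lemma \ref{basic}(c), since $V_n(i,\infty,g)\to x_3$.

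(e) Let $x'<x$. Choose a continuous $f:\RR\to[0,1]$ that vanishes on $(-\infty,x']$ and equals one on $[x,\infty)$. Then $Q_n(x)\le V_n(i,0,f\circ g)\le Q_n(x')$, and Corollary \ref{utility} gives
\[
\limsup_nQ_n(x)\le\liminf_nQ_n(x').
\]
Next let $\beta_n=\ln n$ or $\beta_n=n$, and put $g_M:=M(f\circ g-1)$ for $M>0$. Then
\[
Q_n(x)\le e^{\beta_nV_n(i,\beta_n/n,g_M)}\le Q_n(x')+e^{-M\beta_n}.
\]
By Theorem \ref{main}, $V_n(i,\beta_n/n,g_M)$ converges. Letting $n\to\infty$ and then $M\to\infty$, we obtain
\[
\limsup_n\beta_n^{-1}\ln Q_n(x)\le\liminf_n\beta_n^{-1}\ln Q_n(x').
\]
So, for each of the three sequences in (e), the open intervals between the lower and upper limits are disjoint for distinct levels. Only countably many of them can be nonempty.
\end{proof}

The next corollary extends Vieille's dichotomy \cite{V92} to all finite stochastic games. Exclusion is stated in terms of the expected distance. This cannot be improved to exclusion with probability close to one, because a single chance move may decide the outcome.

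\begin{cor}\label{approach}
Let $C\subset\RR^d$ be closed and nonempty, and let $i\in E$. Exactly one of the following holds.
\begin{itemize}
\item[\rm(a)] There are policies $\pi_n$ with $\sup_\sigma\EE_i^{\pi_n,\sigma}[\dist(\bar c_n,C)]\to0$.
\item[\rm(b)] There are $\delta>0$ and policies $\sigma_n$ with $\inf_\pi\EE_i^{\pi,\sigma_n}[\dist(\bar c_n,C)]\ge\delta$ for all large $n$.
\end{itemize}
In case {\rm(a)}, for every $\varepsilon>0$ there is $\alpha>0$ such that, for all large $n$, player 1 can keep the probability of $\{\dist(\bar c_n,C)\ge\varepsilon\}$ below $n^{-\alpha}$.
\end{cor}

\begin{proof}
Take $g=\dist(\cdot,C)$. The two cases are $\Phi_1(0)=0$ and $\Phi_1(0)>0$. In the first, Markov's inequality gives $Q_n(x)\to0$ for all $x>0$, so $x_1\le0$ by Theorem \ref{tail}(a). Apply Theorem \ref{tail}(b)--(d) at a level in $(0,\varepsilon)$ other than $x_2$ and $x_3$.
\end{proof}

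We next identify the limits under the hypothesis of \cite{CGGZ}.

\begin{ass}\label{ass}
Every pair of deterministic stationary policies induces an irreducible Markov chain on $E$.
\end{ass}

Under this assumption, for every scalar cost $r$ and every $\theta\in[0,\infty)$ there are $\rho\in\RR$ and $f\in\RR^E$ such that
\begin{equation}\label{erg}
\LL^r_\theta e^{\theta f}=e^{\theta(\rho+f)}\quad(\theta>0),\qquad
\val_{a,b}\Big[r(i,a,b)+\sum_jP(j|i,a,b)f(j)\Big]=\rho+f(i)\quad(\theta=0).
\end{equation}
The number $\rho$ is the value of the average game. This is \cite[Proposition 3.1]{CGGZ} for $\theta>0$, and is due to Hoffman and Karp \cite{HK66} for $\theta=0$. Denote by $H_\theta(p)$ the value for the cost $r=p\cdot c$. It is $1$-Lipschitz in $p$.

\begin{thm}\label{irr}
Under Assumption \ref{ass}, the following statements hold.
\begin{itemize}
\item[\rm(a)] The function $\Phi_1$ is constant and $\Phi_2=0$. If $g$ is Lipschitz and $0\le\theta<\infty$, then $V_n(i,\theta,g)\to U(1,0)$, where $U$ is the unique Lipschitz viscosity solution of
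\begin{equation}\label{HJ}
\partial_tU=H_\theta(\nabla_zU),\qquad U(0,\cdot)=g .
\end{equation}
\item[\rm(b)] In the linear case, put $\rho(\theta):=H_\theta(1)$. For every $x<x_3$, the limit $I(x)$ exists and
\begin{equation}\label{legendre}
I(x)=\max_{\theta\ge0}\theta\big(x-\rho(\theta)\big).
\end{equation}
If $x_2<x<x_3$, a stationary optimal policy of player 1 for the risk-sensitive average game with a maximizing $\theta$ attains this exponent.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $g$ be Lipschitz, and let $(n_k,\theta_k)$ have an interior type $\omega$ with last coordinate $\theta$. Take $(\rho,f)$ from (\ref{erg}). Then $G_{\theta_k}(e^{\theta_kf})\to\rho\one$, by continuity if $\theta>0$ and by a first-order expansion if $\theta=0$. For $w_0\in\RR$, inequality (\ref{stab}) at $y=(w_0+s\rho)\one+f/n_k$ shows that
\[
R^\omega(s,r,w_0\one)=(w_0+s\rho)\one .
\]
Let $u$ be an $\omega$-limit. Suppose that a smooth function touches $\max_ju_j$ from above at a point $\bar\xi$ of positive time, with gradient $(q,p)$. Then (\ref{touch}) holds with $w=\max_ju_j(\bar\xi)\one$. So (\ref{local}) gives $0\le s(H_\theta(p)-q)+O(s^2)$, and hence $q\le H_\theta(p)$. Thus $\max_ju_j$ is a viscosity subsolution of (\ref{HJ}). In the same way, $\min_ju_j$ is a supersolution.

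A Lipschitz subsolution lies below a Lipschitz supersolution with the same initial data. This is the standard comparison principle \cite{CEL84}, proved by the doubling of variables used above. Hence $u_j=U$ for all $j$, and the limit depends on $\omega$ only through $\theta$. Continuity of $\Phi_1$ at $0$ and approximation of continuous $g$ complete the proof.

(b) Let $I^*(x)$ be the supremum over $\theta\ge0$ in (\ref{legendre}). For $x<x_3=\lim_{\theta\to\infty}\rho(\theta)$ it is attained. Being convex and finite, $I^*$ is continuous on $(-\infty,x_3)$.

Let $\theta>0$, and let $\varphi$ use optimal mixed actions in (\ref{erg}) with $r=c$. Iterating (\ref{erg}) gives $\EE_i^{\varphi,\sigma}[e^{n\theta\bar c_n}]\le Ke^{n\theta\rho(\theta)}$, with $K$ independent of $n$ and $\sigma$. Hence $\PP_i^{\varphi,\sigma}(\bar c_n\ge x)\le Ke^{-n\theta(x-\rho(\theta))}$. This gives $\limsup_nn^{-1}\ln Q_n(x)\le-I^*(x)$, and $\varphi$ is the policy in the last assertion.

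For the reverse inequality, take $x<x'<x_3$ and $M$ with $M(x'-x)>I^*(x')$. Put $g_M(z):=\min_{0\le p\le M}p(z-x')$. Hopf's formula is valid for concave Lipschitz initial data and any continuous Hamiltonian \cite{BE84}. For the data $g_M$ and $\theta=1$ it reads
\[
U(t,z)=\min_{0\le p\le M}\{p(z-x')+tH_1(p)\}.
\]
Since $H_1(p)=p\rho(p)$ for $p\ge0$, part (a) gives $\lim_nV_n(i,1,g_M)\ge-I^*(x')$. On the other hand,
\[
e^{nV_n(i,1,g_M)}\le Q_n(x)+e^{-nM(x'-x)} .
\]
Therefore $\liminf_nn^{-1}\ln Q_n(x)\ge-I^*(x')$. Let $x'\downarrow x$.
\end{proof}

\begin{rem}
Formula (\ref{legendre}) requires neither convexity nor differentiability of $\theta\rho(\theta)$. Together with \cite[Algorithm 1]{CGGZ}, which approximates $\rho(\theta)$ for every $\theta>0$, it gives a way to evaluate the minimax tail exponent of an irreducible game.
\end{rem}

\section{On the computation of the vanishing-risk limit}

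In this section we consider the linear case without Assumption \ref{ass}. We omit $g$, write $\LL_\theta:=\LL^c_\theta$ and $\rho(i,\theta):=\lim_nV_n(i,\theta)$, and show the initial state in $x_1(i)$ and $x_2(i)$.

\begin{defn}
For $D\subset E$ and $j\in D$, let
\[
A_D(j):=\{a\in A(j):P(D|j,a,b)=1\ \ \forall b\in B(j)\}.
\]
The set $D$ is \emph{safe} if $A_D(j)\ne\emptyset$ for all $j\in D$. A nonempty safe set defines a subgame in which player 1 is restricted to the sets $A_D(j)$. We denote its operator by $\LL_{D,\theta}$, its $n$-stage values by $V_n^D$, and its risk-neutral value by $v_D(j):=\lim_nV^D_n(j,0)$.
\end{defn}

\begin{thm}\label{vanish}
The following statements hold for every $i\in E$.
\begin{itemize}
\item[\rm(a)] $\displaystyle x_2(i)=\lim_{\theta\downarrow0}\rho(i,\theta)=\min_{D\ni i,\ D\text{ safe}}\ \max_{j\in D}v_D(j)$.
\item[\rm(b)] If at every state one of the players has a single action, then $x_1(i)=x_2(i)$. Thus the polynomial range requires simultaneous moves.
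\end{itemize}
\end{thm}

\begin{proof}
(a) Let $D\ni i$ be safe. By monotonicity and homogeneity,
\[
\LL_\theta^{kn}\one(i)\le\LL_{D,\theta}^{kn}\one(i)\le\Big(\max_{j\in D}\LL^n_{D,\theta}\one(j)\Big)^k .
\]
So $\rho(i,\theta)\le\max_{j\in D}V_n^D(j,\theta)$. Letting $\theta\downarrow0$ and then $n\to\infty$ gives $x_2(i)\le\max_{j\in D}v_D(j)$.

Conversely, fix $\theta>0$. Put $D:=\{j:\rho(j,\theta)\le\rho(i,\theta)\}$ and $h_m:=\LL_\theta^m\one$. For $j\in D$, let $\mu$ be optimal for player 1 in the matrix game that defines $h_{m+1}(j)$. If $a\notin A_D(j)$, some action of player 2 leads with positive probability to some $l\notin D$. Hence
\begin{equation}\label{unsafe}
\mu(a)\le e^{\theta}P_{\min}^{-1}\,h_{m+1}(j)/h_m(l).
\end{equation}
The right side tends to zero because $\rho(l,\theta)>\rho(j,\theta)$. So $\mu(A_D(j))\ge1-\varepsilon_m$ for all $j\in D$, where $\varepsilon_m\to0$. In particular, $D$ is safe. Conditioning $\mu$ on $A_D(j)$ gives $\LL_{D,\theta}h_m\le h_{m+1}/(1-\varepsilon_m)$ on $D$ for all $m\ge m_0$, say. By iteration,
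\[
\LL_{D,\theta}^kh_{m_0}\le e^{o(k)}h_{m_0+k}\quad\text{on }D .
\]
With Lemma \ref{basic}(a), this yields $v_D(j)\le\lim_kV^D_k(j,\theta)\le\rho(j,\theta)\le\rho(i,\theta)$ for all $j\in D$. So the minimum in (a) is at most $\rho(i,\theta)$ for every $\theta>0$.

(b) Put $D:=\{j:x_1(j)\le x_1(i)\}$, $\theta:=\sqrt{\ln n}/n$, $h_m:=\LL^m_\theta\one$ and $m_0:=\lceil\delta n\rceil$, where $0<\delta<1$. By Theorem \ref{main}, $V_m(j,\theta)\to x_1(j)$ as $n\to\infty$, uniformly over $m_0\le m\le n$. Since $n\theta\to\infty$, the right side of (\ref{unsafe}) is less than one for large $n$ and $m_0\le m<n$. Player 1 has a pure optimal action, which must therefore lie in $A_D(j)$. Hence $D$ is safe and $\LL_{D,\theta}^{n-m_0}h_{m_0}\le h_n$ on $D$. Using $h_{m_0}\ge e^{-\theta m_0}$ and Lemma \ref{basic}(a), we get
\[
(n-m_0)V^D_{n-m_0}(j,0)-m_0\le nV_n(j,\theta)\qquad\forall j\in D .
\]
Divide by $n$, and let $n\to\infty$ and then $\delta\to0$. This gives $v_D(j)\le x_1(i)$ on $D$, so $x_2(i)\le x_1(i)$ by (a).
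\end{proof}

There may be exponentially many safe sets, but it is enough to examine one chain of them. A union of safe sets is safe, so every set has a largest safe subset, possibly empty. It is found by repeatedly deleting the states $j$ with $A_D(j)=\emptyset$.

\begin{algorithm}[htb]
\caption{(An algorithm for the vanishing-risk limit.)}
\label{algo}
\begin{algorithmic}
\STATE {\bf Input:} A game with scalar costs and a tolerance $\varepsilon>0$.
\STATE {\bf Step 1} (Initialization): Set $D=E$ and $\widetilde x(i)=\infty$ for all $i\in E$.
\STATE {\bf Step 2} (Risk-neutral subgame): Compute $\widetilde v$ with $\|\widetilde v-v_D\|\le\varepsilon$, and choose $j^*\in D$ that maximizes $\widetilde v$.
\STATE {\bf Step 3} (Update): For each $i\in D$, replace $\widetilde x(i)$ by $\min\{\widetilde x(i),\widetilde v(j^*)\}$.
\STATE {\bf Step 4} (Deletion): Replace $D$ by the largest safe subset of $D\setminus\{j^*\}$. If it is nonempty, return to Step 2.
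\STATE {\bf Output:} The vector $\widetilde x$.
\end{algorithmic}
\end{algorithm}

\begin{cor}
Algorithm \ref{algo} stops after at most $|E|$ rounds with $\|\widetilde x-x_2\|\le\varepsilon$. For rational data, it can be run in time polynomial in the length of the input and $\ln(1/\varepsilon)$.
\end{cor}

\begin{proof}
Each round deletes a state. By Theorem \ref{vanish}(a), $\widetilde v(j^*)\ge x_2(i)-\varepsilon$ whenever $i\in D$. For the other bound, let $D^*\ni i$ attain the minimum in that theorem, and consider the last round in which $D\supset D^*$. In that round $j^*\in D^*$, since otherwise $D^*$ would survive Step 4. As $A_{D^*}(j)\subset A_D(j)$ on $D^*$,
\[
\widetilde x(i)\le v_D(j^*)+\varepsilon\le v_{D^*}(j^*)+\varepsilon\le x_2(i)+\varepsilon .
\]
Finally, $v_D$ is the limit-average value of the subgame \cite{MN81}. Asadi et al.\ \cite[Theorem 1.1]{ACIT26} approximate this value within $\varepsilon$ in time polynomial in the length of the input and $\ln(1/\varepsilon)$.
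\end{proof}

\section{Three examples}

In this section we give, in the linear case, one game for each scale. The first two are classical games \cite{BF68,AHK07}. Both start at a state $*$ and have absorbing states $0$ and $1$, with costs $0$ and $1$. We use the formula
\[
\val\begin{pmatrix}m_{11}&m_{12}\\ m_{21}&m_{22}\end{pmatrix}=\frac{m_{11}m_{22}-m_{12}m_{21}}{m_{11}+m_{22}-m_{12}-m_{21}},
\]
which holds when both diagonal entries exceed both off-diagonal entries.

\begin{exm}[The Big Match]
At $*$, player 1 stops or continues, and player 2 chooses $b\in\{0,1\}$. Stopping costs $b$ and leads to state $b$. Continuing costs $1-b$ and keeps the state at $*$. The numbers $W_m:=\LL_\theta^m\one(*)$ satisfy
\[
W_0=1,\qquad W_{m+1}=\val\begin{pmatrix}e^{\theta(m+1)}&1\\ W_m&e^\theta W_m\end{pmatrix}.
\]
By induction, $W_m=(m+1)^{-1}\sum_{k=0}^me^{\theta k}$. Hence $\Phi_1(\beta)=\beta^{-1}\ln((e^\beta-1)/\beta)$, which increases from $1/2$ to $1$. Since no cost exceeds one, $\Phi_2=\Phi_3=0$. The risk-neutral value is $1/2$, whereas $\rho(*,\theta)=1$ for every $\theta>0$.
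\end{exm}

\begin{exm}[Hide or run]
At $*$ the cost is $1$. Player 1 hides or runs, and player 2 waits or throws. The pair (hide, wait) keeps the state at $*$, the pair (run, throw) leads to state $1$, and the other two pairs lead to state $0$. The minimax probability $q_m$ of $\{X_m\ne0\}$ satisfies
\[
q_0=1,\qquad q_{m+1}=\val\begin{pmatrix}q_m&0\\0&1\end{pmatrix}=\frac{q_m}{1+q_m}.
\]
So $q_m=1/(m+1)$, and $Q_n(x)=1/\lceil nx\rceil$ for $0<x\le1$. Use (\ref{chernoff}) with $\beta=\kappa\ln n$, taking $x=1$ in the first inequality and $x$ arbitrarily small in the second. This shows that $V_n(*,\kappa(\ln n)/n)\to(1-1/\kappa)^+$. Since all values lie in $[0,1]$, it follows that $\Phi_1=\Phi_3=0$ and $\Phi_2(\kappa)=(1-1/\kappa)^+$. The polynomial range is the whole interval $(0,1)$.
\end{exm}

\begin{exm}[Coin tossing]
Let $E=\{0,1\}$, let the cost equal the state, and let the next state be uniform whatever the actions. Then $\rho(i,\theta)=\theta^{-1}\ln((1+e^\theta)/2)$. By Theorem \ref{irr}, $\Phi_1=1/2$ and $\Phi_2=0$.
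\end{exm}

Table \ref{tab} collects these results. In each game exactly one term of (\ref{three}) is nonconstant, so none of the three terms can be omitted.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
Game & $\Phi_1(\beta)$ & $\Phi_2(\kappa)$ & $\Phi_3(\theta)$ & $(x_1,x_2,x_3)$\\ \hline
Big Match & $\frac1\beta\ln\frac{e^\beta-1}{\beta}$ & $0$ & $0$ & $(1,1,1)$\\ \hline
Hide or run & $0$ & $(1-\frac1\kappa)^+$ & $0$ & $(0,1,1)$\\ \hline
Coin tossing & $\frac12$ & $0$ & $\frac1\theta\ln\cosh\frac\theta2$ & $(\frac12,\frac12,1)$\\ \hline
\end{tabular}
\caption{The three scales in the examples}\label{tab}
\end{table}

\end{document}
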